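# Robustly Clustering Separated Gaussians without Sum-of-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Jia and Vempala on robustly clustering a mixture of $k$ Gaussians. The hypotheses are theirs: the smallest mixing weight is $w$, an adversary replaces at most a $w/k$ fraction of the sample, and in isotropic position the components are pairwise separated by $C\log(k/\varepsilon)/w$, in Frobenius distance of covariances or squared distance of means. Principal component analysis and a nearest-neighbor filter replace both the Sum-of-Squares hierarchy and the robust covariance estimator. Given $k$, $\varepsilon$ and $w$, the algorithm is deterministic, and with high probability it misclassifies at most an $\varepsilon$ fraction of the sample besides the replaced points. It takes polynomial time in real arithmetic, whereas the original bound at this separation is quasi-polynomial.

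## 1 Introduction

A Gaussian mixture generates a point by choosing one of $k$ unknown Gaussians and sampling from it. To cluster a sample is to recover these hidden choices. Dasgupta [5] gave an efficient method for well-separated components. Spectral algorithms then weakened the separation needed, for spherical components [20], for general ones [15], and in an affine-invariant form [3].

A few planted points can ruin these algorithms. Efficient estimators that withstand such points were found for a single Gaussian in [7, 17], and the Sum-of-Squares (SoS) hierarchy led to robust clustering of spherical mixtures [11, 16]. Jia and Vempala [13] extended the SoS method to components with separated covariances. Their argument combines a robust estimator of the overall covariance, a polynomial system describing one cluster, SoS identifiability proofs of logarithmic degree, and a rounding procedure.

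We prove their theorem without these tools. Beyond linear algebra, we need only concentration and anti-concentration for quartic polynomials of a Gaussian, and the Vapnik–Chervonenkis theorem.

Two lines of later work are closest. The first uses SoS to cluster under separation in total variation distance [2, 6], and to partially cluster under Frobenius separation [1], with a much worse dependence on $k$. The second is the spectral algorithm of Diakonikolas, Kane, Lee, Pensia and Pittas [9, Theorem 1.4]. It avoids SoS and runs in polynomial time, but it needs Frobenius separation of order $w^{-5}\log(1/w)$, so it does not give the theorem below.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $F$ be a mixture of $k\ge2$ Gaussians $N(\mu_i,\Sigma_i)$ in $\mathbb R^d$ with weights $w_i$, and put $w=\min_i w_i$. Let $0<\varepsilon\le 1/2$, $\eta\le w/k$ and $\Delta\ge C\log(k/\varepsilon)$. Suppose that, once $F$ is put in isotropic position, all $i\ne j$ satisfy*

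$$\|\mu_i-\mu_j\|^2\ge \frac{\Delta}{w}\qquad\text{or}\qquad\|\Sigma_i-\Sigma_j\|_F\ge\frac{\Delta}{w}.$$

*A deterministic algorithm, given $k,\varepsilon,w$ and an $\eta$-corrupted sample from $F$ of size $n=\mathrm{poly}(d,1/w,1/\varepsilon,\log(1/\phi))$, divides the sample into $k$ clusters in time $\mathrm{poly}(n)$. With probability at least $1-\phi$, at most $\varepsilon wn$ uncorrupted points are in the wrong cluster. In particular, the fraction of errors is at most $\eta+\varepsilon$.*

We add three comments. First, the bounds in [13] are $d^{O(t)}$ samples and $d^{O(t^2)}$ time, up to polynomial factors in $1/w$ and $\log(1/\phi)$, where $t$ can be of order $\log(k/\varepsilon)$. Section 7.3 checks that Theorem 1 implies them. Second, the algorithm of [13] is given $\eta$ rather than $w$. Section 7.4, which the proof of Theorem 1 does not need, shows that $\eta$ and a lower bound on $w$ that sets the sample size also suffice here. Third, time is counted in exact real arithmetic, including eigendecompositions.

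### 1.1 Approach

As in [13], we whiten the data, replace each point by its outer product with itself, and remove one cluster at a time. After scaling by $w$, the lifted components have means about $\Delta$ apart. The key observation is that their variances in any one direction have a bounded *sum*. So when $r$ components remain, the principal subspace of dimension $2r$ keeps their means apart, and a typical component has radius $O(1)$ in it. A ball then cuts out that component, and we repeat with $r-1$. Repeated projection and removal goes back to Kannan, Salmasian and Vempala [15].

To handle noise, we score each point by the radius of the smallest ball around it that holds $0.6wn$ points. While the total squared score is large, we reduce the weights of high-scoring points. Once it is small, the outliers can neither spoil the principal subspace nor distort the whitening in many directions.

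Several ingredients are borrowed. Filtering lifted points with repeated whitening comes from [7]. Soft filtering in a principal subspace of dimension $O(k)$ follows [8]. The fact that a contaminated second moment dominates that of each component is used in [9], which also transfers Frobenius bounds between normalizations. Nearest-neighbor distance is a classical outlier score [18], recently analyzed for robust $k$-means in [14], and core points come from [10].

## 2 Background and Preliminaries

**Noise model.** An adversary inspects $n$ independent draws from $F$ and replaces at most $\eta n$ of them. Let $Z_i$ be the points originally drawn from component $i$, and $G_i\subseteq Z_i$ those not replaced. Give every point *mass* $1/(wn)$, and put $\alpha_i=w_i/w\ge1$. If $\eta_i$ is the mass of $Z_i\setminus G_i$, then the corrupted points have mass $\sum_i\eta_i\le1/k$.

**Gaussian polynomials.** The first inequality below is due to Carbery and Wright [4, Theorem 8]. The second is the usual consequence of hypercontractivity [12, Chapters 5–6].

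**Fact 2.** *There is an absolute constant $C_0$ such that, if $X$ is a Gaussian vector, $p$ is a polynomial of degree at most $4$ and $a=\mathbb E|p(X)|>0$, then for all $s>0$,*

$$\Pr[|p(X)|\le sa]\le C_0s^{1/4},\qquad \Pr[|p(X)|\ge sa]\le C_0e^{-\sqrt s/C_0}.$$

**Constants and notation.** Fix a sufficiently large absolute constant $K$, and set

$$L=K^3\log(k/\varepsilon),\qquad \delta=\frac{\varepsilon}{1000k^3},\qquad C=8K^5.$$

We use only $\Delta\ge K^2L$ until Section 7.4. Constants in $O(\cdot)$ are absolute and independent of $K$. Matrices carry the Frobenius inner product and norm. We write $\mathbb E_i$ and $\Pr_i$ for component $i$.

**Isotropic position.** We identify a point $x$ with $z=(x,1)$, so that affine maps of $x$ become linear maps of $z$. The algorithm will be invariant under invertible linear maps. For the analysis we may therefore assume that $F$ has mean $0$ and covariance $I$, and that $z=\sqrt w\,(x,1)$.

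In this position $w_i(\Sigma_i+\mu_i\mu_i^T)\preceq I$, so $\|\mu_i\|^2\le1/w$ and $\|\mu_i-\mu_j\|^2\le4/w$. Thus the first alternative in Theorem 1 never occurs, and every pair satisfies the second. The matrices $M_i=\mathbb E_i\,zz^T$ consequently satisfy

$$\sum_i\alpha_iM_i=I,\qquad \|M_i-M_j\|\ge\Delta-2\quad(i\ne j).\tag{1}$$

## 3 Identifiability

This section gives a checkable condition under which the components are far apart in the algorithm's coordinates. The proofs are in Section 7.

**Definition 3.** The sample is *regular* if for every $i$:

(a) for every polynomial $p$ of degree at most $4$, the mass of $\{z\in Z_i:p(z)\ge0\}$ is within $\delta$ of $\alpha_i\Pr_i[p\ge0]$;

(b) for every polynomial $q$ of degree at most $2$, $\ \frac1{wn}\sum_{z\in Z_i}q(z)^2\le3\alpha_i\mathbb E_i\,q^2$.

**Lemma 4 (Completeness).** *A sample of size $\mathrm{poly}(d,1/w,1/\varepsilon,\log(1/\phi))$ is regular with probability at least $1-\phi$.*

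From now on the sample is regular. Both conditions are uniform, so they apply to polynomials that depend on the data.

**Definition 5.** A *state* consists of a set $R$ of remaining points, weights $0\le u_z\le1/(wn)$ that vanish outside $R$, and an integer $2\le r\le k$. Put

$$S=\sum_zu_z\,zz^T,\qquad Y_z=S^{-1/2}zz^TS^{-1/2},\qquad T(A)=\sum_zu_z\langle Y_z,A\rangle^2 .$$

Let $V$ be the orthogonal projection onto the top $2r$ eigenvectors of the quadratic form $T$ on symmetric matrices, or the identity if there are fewer. Put $y_z=VY_z$.

We say that $z$ lies in a subset of the range of $V$ when $y_z$ does. Write $u(\cdot)$ for total weight and $B(y,\rho)$ for a closed ball. The *score* of $z$ is

$$f(z)=\min\{\rho: u(B(y_z,\rho))\ge0.6\}.$$

The state is *stable* if $\sum_zu_zf(z)^2\le K^2L^2r$.

If $S$ is singular, we use its pseudoinverse. Points outside its range have weight zero and are ignored in that state. An invertible linear map of the data preserves the numbers $z^TS^{-1}z'$, so it only rotates the vectors $S^{-1/2}z$. This is the invariance used in Section 2.

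The next definition is for the analysis only. We designate some components as *live*. The points of $G_i$ with $i$ live are *good*, and the other points of $R$ form the *junk* $J$. A live component is *light* if $u(G_i)<0.65$.

**Definition 6.** A state is *admissible* if at most $r$ components are live, some live component is not light, and

$$u(J)\le1.01/k,\qquad u(G_i)\ge\alpha_i-\eta_i-0.01\quad\text{for all live }i.\tag{2}$$

In an admissible state, $u(G_i)\ge0.49\alpha_i$ for live $i$, and any set of weight at least $0.6$ has good weight at least $0.09$. A light component must have $\eta_i>1/3$. So at most one component can ever be light, and only when $k=2$.

For live $i$, put

$$\Gamma_i=\mathbb E_iY_z=S^{-1/2}M_iS^{-1/2},\qquad c_i=V\Gamma_i,\qquad D_i=\sum_{z\in G_i}u_z\|y_z-c_i\|^2 .$$

We call $c_i$ the *center* of $i$. For an orthogonal projection $U$, let $\sigma_i(U)^2=\mathbb E_i\|U(Y_z-\Gamma_i)\|^2$. A set *spares* $i$ if it contains at most mass $2\delta$ of $G_i$. It *swallows* $i$ if it misses at most mass $2\delta$ of $G_i$.

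**Lemma 7.** *The following hold in an admissible state, with $i$ ranging over live components.*

1. *For every orthogonal projection $U$, $\ \sum_i\alpha_i\sigma_i(U)^2=O(\operatorname{rank}U)$. Also $\sum_iD_i=O(r)$.*
2. *If $Q$ is a set of good points with $u(Q)\ge0.08$, then the weighted average of $Y_z$ over $Q$ is within $O(1)$ of $\sum_i\frac{u(Q\cap G_i)}{u(Q)}\Gamma_i$.*
3. *A closed convex set at distance at least $L$ from $c_i$ spares $i$. If $\sigma_i(V)\le K^2$, which always holds when $k=2$, then $B(c_i,L)$ swallows $i$.*

The main lemma says that stability preserves the separation.

**Lemma 8.** *In an admissible stable state, the centers are pairwise at least $10L$ apart.*

## 4 Robust Isotropic Position

We reach a stable state by reducing weights. This is safe because good points have small scores.

There is one exception. When $k=2$, the adversary can delete half of a component and plant a false cluster of the same size, and both may then score highly. Call $z\in R$ *isolated* if $k=2$, $u(B(y_z,2L))\ge0.4$ and $f(z)>6L$. The algorithm will set such groups aside whole.

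**Lemma 9.** *In an admissible state with no isolated point, $\sum_{z\text{ good}}u_zf(z)^2=O(L^2r)$. In an admissible state with no light component, this sum is $O(r)$.*

*Proof.* Let $\rho_i$ be the least radius with $u(B(c_i,\rho_i))\ge0.6$. Then $f(z)\le\|y_z-c_i\|+\rho_i$, so $G_i$ contributes at most $2D_i+2u(G_i)\rho_i^2$.

If $i$ is not light, the points of $G_i$ at distance at least $\rho_i$ from $c_i$ weigh at least $u(G_i)-0.6\ge u(G_i)/13$. Hence $u(G_i)\rho_i^2\le13D_i$.

If $i$ is light, then $k=2$, and $B(c_i,L)$ has weight at least $0.4$ by Lemma 7(3). A point of $R$ in this ball is not isolated, so its score is at most $6L$. Hence $\rho_i\le7L$ and $u(G_i)\rho_i^2=O(L^2)$. Now sum over $i$ using Lemma 7(1). ∎

## 5 Algorithm

To *remove* a ball is to delete its points from $R$ and set their weights to zero. Ties are broken by any fixed rule.

> **Algorithm 1.** Input: the sample, and $k,\varepsilon,w$.
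>
> Start with all points in $R$, all weights equal to $1/(wn)$, and $r=k$. While $r\ge2$, compute the $y_z$ and the scores, and perform the first step that applies.
>
> 1. **Prune** (only for $k=2$). If some $z$ is isolated, remove $B(y_z,4L)$.
> 2. **Filter.** If the state is not stable, multiply each positive weight $u_z$ by $1-f(z)^2/f_{\max}^2$, where $f_{\max}$ is the largest score of a point of positive weight.
> 3. **Peel.** Call $y_z$ a *core* if $z\in R$ and $f(z)\le K$. Take a maximal set $N$ of cores with pairwise distances greater than $4K$. Choose $\nu\in N$ whose Voronoi cell has the least weight of non-core points. Remove $B(\nu,2L)$, output the deleted points as a cluster, and decrease $r$ by one.
>
> The last cluster consists of all points not yet output, including the pruned ones.

A point whose weight is filtered to zero stays in $R$, so it is still classified by the balls.

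## 6 Peeling Analysis

Throughout this section the state is admissible. A ball is *clean* if it spares or swallows each live component.

**Lemma 10.** *A pruned ball is clean, and it can swallow only a light component.*

*Proof.* Since $k=2$, the ball $B(c_i,L)$ swallows $i$. Let $s=\|c_i-y_z\|$. If $s\ge5L$, the pruned ball spares $i$. If $s\le3L$, it swallows $i$, and $f(z)>6L$ gives $u(G_i)<0.6+2\delta$, so $i$ is light.

In the remaining case, $B(c_i,L)$ and $B(y_z,2L)$ are disjoint subsets of $B(y_z,6L)$, each of weight at least $0.4$. This contradicts $f(z)>6L$. ∎

Call a peel *certified* if $N$ is nonempty, its points are at least $9L$ apart, and the cell of $\nu$ has non-core weight at most $0.3$.

**Lemma 11.** *In a certified peel, $B(\nu,2L)$ swallows every live component whose center is within $3L$ of $\nu$, and spares the others. At least one is swallowed.*

*Proof.* The ball of radius $K$ around a core has good weight at least $0.09>2k\delta$, so it cannot spare all live components. Thus every core is within $K+L$ of a center. This applies to $\nu$, and it also gives $|N|\le k$. Components with $\|c_i-\nu\|>3L$ are spared, by Lemma 7(3).

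Suppose $\|c_i-\nu\|\le3L$. For each other $\nu'\in N$, the halfspace of points at least as close to $\nu'$ as to $\nu$ is at distance at least $1.5L$ from $c_i$, so it spares $i$. The cores from $G_i$ in the cell of $\nu$ therefore weigh at least

$$0.49\alpha_i-2k\delta-0.3\ge0.18\alpha_i.$$

By maximality of $N$, they lie in $B(\nu,4K)$. Regularity gives $\Pr_i[\|VY_z-\nu\|^2\le16K^2]\ge0.17$, and anti-concentration (Fact 2) gives

$$\sigma_i(V)^2+\|c_i-\nu\|^2=\mathbb E_i\|VY_z-\nu\|^2=O(K^2).$$

So $\sigma_i(V)\le K^2$ and $B(c_i,L)\subseteq B(\nu,2L)$. By Lemma 7(3), component $i$ is swallowed. ∎

**Lemma 12.** *Let the state be stable. If $r$ components are live and none is light, the peel is certified. In that case, and also whenever $k=2$, the peeled ball swallows exactly one live component and spares the others.*

*Proof.* The centers are $10L$ apart by Lemma 8. So the ball of radius $K$ around a core spares all live components but one, and contains weight at least $0.08$ of that one. By Lemma 7(2), the core is within $K+O(1)\le2K$ of its center. Distinct points of $N$ thus belong to distinct centers, and are at least $9L$ apart.

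Since $\sum_iD_i=O(r)$, at most $r/10$ live components have $D_i>K^2/100$. For any other live component that is not light, Markov's inequality shows that $B(c_i,K/2)$ has weight at least $0.65-0.04$. The points of $R$ in this ball are cores, so some point of $N$ belongs to $c_i$.

If $r$ components are live and none is light, it follows that $|N|\ge0.9r$. By Lemma 9 and Markov's inequality, the non-core points weigh at most $u(J)+O(r/K^2)\le0.27r$. So the peel is certified, and Lemma 11 applies with exactly one center within $3L$ of $\nu$.

If $k=2$, then $r/10<1$ and some live component is not light, so $N$ is nonempty. The point $\nu$ is within $2K$ of a center, and Lemma 7(3) gives the conclusion directly. ∎

## 7 Proofs

### 7.1 Moments of Mixtures

*Proof of Lemma 4.* Over a class of sets of VC dimension $D$, empirical frequencies are uniformly within $\gamma$ of probabilities, except with probability $\beta$, once $n\ge\mathrm{poly}(D,1/\gamma,\log(1/\beta))$ [19]. The events "the label is $i$ and $p\ge0$" have VC dimension at most $\binom{d+4}4$. Taking $\gamma=\delta w$ and a union bound over the $k\le1/w$ labels gives (a). In particular $wn/2\le|Z_i|\le1.5w_in$.

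For (b), condition on labels satisfying these bounds. Take an orthonormal basis $h_1,\dots,h_m$ of the polynomials of degree at most $2$ in $L^2(\Pr_i)$, so $m\le(d+1)^2$. By Fact 2, $\mathbb E_ih_a^4=O(1)$.

Consider the empirical Gram matrix of this basis on $Z_i$, minus the identity. Each entry is a polynomial of degree at most $4$ in the Gaussian points of $Z_i$, with mean $0$ and variance $O(1/|Z_i|)$. By Fact 2, it exceeds $1/m$ in absolute value with probability at most $C_0\exp(-\Omega(|Z_i|^{1/4}m^{-1/2}))$. For polynomial $n$, a union bound shows that all $k$ Gram matrices are $\preceq2I$ except with probability $\phi/2$. This gives (b). ∎

*Proof of Lemma 7.* (1) By Fact 2 there is an absolute $s>0$ such that $\Pr_i[\langle v,z\rangle^2\le s\,v^TM_iv]\le0.1$ whenever $v^TM_iv>0$. Since $u(G_i)\ge0.49\alpha_i$, regularity (a) gives

$$\sum_{z\in G_i}u_z\langle v,z\rangle^2\ge0.3s\,\alpha_i\,v^TM_iv.$$

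Summing over live $i$, we get $\sum_i\alpha_iM_i\preceq bS$ for an absolute constant $b$. So the range of $S$ contains that of each live $M_i$, and hence contains $G_i$ by regularity (b). Moreover $\sum_i\alpha_i\Gamma_i\preceq bI$, and each $\Gamma_i\preceq bI$.

A Gaussian vector $g$ with mean $\mu$ and second moment $\Gamma$ has $\operatorname{Var}(g^TAg)=2\operatorname{tr}(A\Gamma A\Gamma)-2(\mu^TA\mu)^2$ for symmetric $A$. Therefore

$$\sum_i\alpha_i\,\mathbb E_i\langle Y_z-\Gamma_i,A\rangle^2\le2\sum_i\alpha_i\operatorname{tr}(A\Gamma_iA\Gamma_i)\le2b\sum_i\alpha_i\operatorname{tr}(A\Gamma_iA)\le2b^2\|A\|^2 .\tag{3}$$

By regularity (b),

$$\sum_i\sum_{z\in G_i}u_z\langle Y_z-\Gamma_i,A\rangle^2\le6b^2\|A\|^2.\tag{4}$$

Sum (3) over an orthonormal basis of the range of $U$, and (4) over one of the range of $V$.

(2) By (4) and Cauchy–Schwarz, the difference of the two averages has inner product at most $\sqrt{6b^2/u(Q)}$ with any unit $A$.

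(3) Let $\operatorname{rank}U\le2k$ and $\sigma=\sigma_i(U)\le K^2$. Fact 2 and the bound $e^{-x}=O(x^{-2})e^{-x/2}$ give

$$\alpha_i\Pr\nolimits_i[\|U(Y_z-\Gamma_i)\|\ge L]\le O(\alpha_i\sigma^2)\,e^{-L/(2C_0K^2)}\le O(k)\,(\varepsilon/k)^{K/(2C_0)}\le\delta,$$

where the middle step uses part 1. By regularity (a), the corresponding points of $G_i$ have mass at most $2\delta$.

For the convex set, let $U$ project onto the direction from $c_i$ to its nearest point. For the ball, take $U=V$. By part 1, the condition on $\sigma$ is automatic when $\operatorname{rank}U\le4$. This covers the first choice, and the second when $k=2$. ∎

### 7.2 Identifiability

*Proof of Lemma 8.* Put $\Lambda=KL$ and $V^\perp=I-V$. We assign to each point of positive weight a convex combination $H_z$ of the live $\Gamma_i$. For good $z\in G_i$, take $H_z=\Gamma_i$. For junk $z$, apply Lemma 7(2) to the good points in $B(y_z,f(z))$. It yields $H_z$ with $\|V(Y_z-H_z)\|\le f(z)+O(1)$. Stability and Lemma 7(1) then give

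$$\sum_zu_z\|V(Y_z-H_z)\|^2=O(\Lambda^2r).\tag{5}$$

*The projection loses little.* If $V\ne I$, its range contains $r$ orthonormal matrices $A$ orthogonal to all live $\Gamma_i$. For these, $T(A)=\sum_zu_z\langle Y_z-H_z,A\rangle^2$, so by (5) one of them has $T(A)=O(\Lambda^2)$. Since $V$ holds the top eigenvectors, $T(A)=O(\Lambda^2)$ for every unit $A$ in the range of $V^\perp$. By Cauchy–Schwarz, every set $Q$ of points satisfies

$$\Big\|V^\perp\sum_{z\in Q}u_zY_z\Big\|=O\big(\Lambda\sqrt{u(Q)}\big).\tag{6}$$

This is trivial if $V=I$. Taking $Q=G_i$ and using Lemma 7(2), we get

$$\|V^\perp\Gamma_i\|=O(\Lambda).\tag{7}$$

*The whitening loses little.* Let $E=\sum_{z\in J}u_z(Y_z-H_z)$. Since $r\,u(J)\le1.01$, Cauchy–Schwarz and (5) give $\|VE\|=O(\Lambda)$. By (6) and (7), also $\|V^\perp E\|=O(\Lambda)$.

Regularity (b) and (1) give $\sum_{z\text{ good}}u_zzz^T\preceq3I$ and $H_z\preceq S^{-1}$. Hence

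$$\sum_zu_zY_z\preceq4S^{-1}+E .$$

The left side is the identity on the range of $S$. Suppose $S$ has $m$ eigenvalues greater than $8$, and take the inner product with the projection onto their eigenvectors. We obtain $m\le m/2+\sqrt m\,\|E\|$, so $m=O(\Lambda^2)$.

For distinct live $i,j$, write $M_i-M_j=S^{1/2}(\Gamma_i-\Gamma_j)S^{1/2}$ in an eigenbasis of $S$. Each row and column has norm at most $1$, because $0\preceq M_i,M_j\preceq I$. Outside the $m$ exceptional rows and columns, each entry is at most $8$ times the corresponding entry of $\Gamma_i-\Gamma_j$ in absolute value. Thus

$$(\Delta-2)^2\le\|M_i-M_j\|^2\le64\|\Gamma_i-\Gamma_j\|^2+2m .$$

With (7) and $\Delta\ge K^2L$, this gives $\|c_i-c_j\|\ge\Delta/8-O(KL)\ge10L$. ∎

### 7.3 Proof of Main Theorem

*Proof of Theorem 1.* By Lemma 4 we may assume that the sample is regular. Declare each component live until a removed ball swallows it. We show by induction that every state with $r\ge2$ is admissible. The initial state is admissible by regularity (a).

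Suppose all earlier states were admissible. By Lemmas 10 and 12, every ball removed so far was clean, each peel swallowed exactly one component, and only a light component could be pruned. So $r$ components are live if $k\ge3$. If $k=2$, a component with $\eta_i\le1/4$ is still live. It remains to check (2).

There were at most two prunes. Indeed, three would remove weight at least $1.2$. They could take at most $0.5$ from corrupted points, $0.65$ from a light component and $12\delta$ from spared components, which is less. So at most $2k$ balls were removed.

A junk point is either corrupted or was missed by the ball that swallowed its component. All points that have ever been junk therefore have total mass at most $1/k+2k\delta\le1.01/k$.

A filter step takes weight from $z$ in proportion to $u_zf(z)^2$. These numbers sum to more than $K^2L^2r$, of which the good points account for $O(L^2r)$ by Lemma 9. So the good points lose at most $1/100$ of what the junk loses, and at most $0.006$ over all filter steps. A live component starts with weight at least $\alpha_i-\eta_i-\delta$ and loses at most $4k\delta$ to balls. Since $\delta+4k\delta+0.006<0.01$, this proves (2).

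Every prune or filter step sets a positive weight to zero. There are thus at most $n+k$ iterations, each taking polynomial time.

Match each peeled cluster with the component it swallowed, and the last cluster with the remaining component. An uncorrupted point is misplaced only if it lies in a ball that spared its component, or outside the ball that swallowed it. Such points have mass at most $2k\cdot k\cdot2\delta\le\varepsilon$, so there are at most $\varepsilon wn$ of them. ∎

**Recovering the bounds of [13].** Those bounds have no explicit factor $1/\varepsilon$, so we check that $1/\varepsilon\le d^{O(t)}$. In isotropic position $0\preceq\Sigma_i\preceq I/w$, so covariance separation forces $\Delta\le\sqrt d$. The choices of $t$ in [13] are:

- $t=5\log(k/\varepsilon)/(\log\Delta-\log\log(k/\varepsilon))$ in general;
- $t=2$ when $\Delta\ge Ck^{5/2}/\varepsilon$;
- $t=O(1/\gamma)$ when $\Delta\ge C(k/\varepsilon)^\gamma$, for $0<\gamma<1$.

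Each gives $1/\varepsilon\le\Delta^{O(t)}\le d^{O(t)}$. We read the last case under the standing hypothesis $\Delta\ge C\log(k/\varepsilon)$, which is automatic if its constant may depend on $\gamma$. Some such reading is necessary, since otherwise a fixed pair of overlapping Gaussians could be clustered with arbitrarily small error.

### 7.4 Unknown Minimum Weight

Suppose that in place of $w$ we are given $\eta$ and a lower bound $0<\underline w\le w$ that sets the sample size. The analysis remains valid when $w$ is replaced by any $v$ with $k\eta\le v\le w$, except that Lemmas 8 and 12 need $\Delta v/w\ge K^2L$.

Run Algorithm 1 with each value $v_j=8^j\max(k\eta,\underline w)\le1/k$, for $j\ge0$. A sample that is regular for $v_0$ is regular for every $v_j$. Accept a run if all its steps are defined, and every peel is certified and leaves total weight at least $0.6$. Return the first accepted run, or run $0$ if there is none.

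An accepted run with $v_j\le w$ is correct. By Lemma 11, each of its peels is clean and swallows at least one component. Each also leaves a live component, since the junk weighs less than $0.6$. So the verification of (2) in Section 7.3 applies unchanged, and the $k-1$ peels swallow one component each.

The last run with $v_j\le w$ is correct too, because $\Delta/8\ge K^2L$. By Lemma 12 it is accepted, unless some component $i$ becomes light. In that event $k=2$ and $\alpha_i-\eta_i<0.66$, which forces $j=0$ and $\alpha_i<1.16$. In each later run, this component and the corrupted points have total mass below $1/2$. We may count them all as corrupted and start with one live component. A certified peel swallows it and leaves weight below $0.6$. So the later runs are rejected, and run $0$ is returned.

## References

[1] Bakshi, A., Diakonikolas, I., Jia, H., Kane, D. M., Kothari, P. K., and Vempala, S. S. Robustly learning mixtures of $k$ arbitrary Gaussians. In *Proc. of STOC* (2022). arXiv:2012.02119.

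[2] Bakshi, A., and Kothari, P. K. Outlier-robust clustering of non-spherical mixtures. arXiv:2005.02970 (2020).

[3] Brubaker, S. C., and Vempala, S. Isotropic PCA and affine-invariant clustering. In *Proc. of FOCS* (2008).

[4] Carbery, A., and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8 (2001), 233–248.

[5] Dasgupta, S. Learning mixtures of Gaussians. In *Proc. of FOCS* (1999).

[6] Diakonikolas, I., Hopkins, S. B., Kane, D., and Karmalkar, S. Robustly learning any clusterable mixture of Gaussians. arXiv:2005.06417 (2020).

[7] Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A., and Stewart, A. Robust estimators in high dimensions without the computational intractability. In *Proc. of FOCS* (2016).

[8] Diakonikolas, I., Kane, D. M., Kongsgaard, D., Li, J., and Tian, K. List-decodable mean estimation in nearly-PCA time. arXiv:2011.09973 (2020).

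[9] Diakonikolas, I., Kane, D. M., Lee, J. C. H., Pensia, A., and Pittas, T. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. arXiv:2305.00966 (2023).

[10] Ester, M., Kriegel, H.-P., Sander, J., and Xu, X. A density-based algorithm for discovering clusters in large spatial databases with noise. In *Proc. of KDD* (1996).

[11] Hopkins, S. B., and Li, J. Mixture models, robustness, and sum of squares proofs. In *Proc. of STOC* (2018).

[12] Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[13] Jia, H., and Vempala, S. Robustly clustering a mixture of Gaussians. arXiv:1911.11838, version dated November 28, 2019. (The revision of May 2020 states different theorems, for two components.)

[14] Jiang, T., and Zhou, Y. Simple KNN-based outlier detection achieves robust clustering. arXiv:2605.07130 (2026).

[15] Kannan, R., Salmasian, H., and Vempala, S. The spectral method for general mixture models. *SIAM Journal on Computing* 38, 3 (2008), 1141–1156.

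[16] Kothari, P. K., Steinhardt, J., and Steurer, D. Robust moment estimation and improved clustering via sum of squares. In *Proc. of STOC* (2018).

[17] Lai, K. A., Rao, A. B., and Vempala, S. Agnostic estimation of mean and covariance. In *Proc. of FOCS* (2016).

[18] Ramaswamy, S., Rastogi, R., and Shim, K. Efficient algorithms for mining outliers from large data sets. In *Proc. of SIGMOD* (2000).

[19] Vapnik, V. N., and Chervonenkis, A. Ya. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 2 (1971), 264–280.

[20] Vempala, S., and Wang, G. A spectral algorithm for learning mixture models. *Journal of Computer and System Sciences* 68, 4 (2004), 841–860.
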